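# Horizon-Free Informative Path Planning with Guarantees at Every Timestep

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that answers a continuous query must be accurate at every timestep, and its robots or radios can do only so much in any one step. Known ways of turning a single-step planner into a nonmyopic one either bound the error summed over time, or pay a factor logarithmic in the horizon. We show when this factor can be removed. Suppose that informativeness is submodular, that a newer reading is at least as useful as an older one, and that one tour of cost $B$ per step can meet all accuracy constraints. Given any $\alpha$-approximate single-step planner, we compute a plan that meets *every* constraint to within a factor $1-\epsilon$ and spends $O(\alpha\log\frac1\epsilon)B$ in *every* step. The bound depends on neither the horizon nor the memory of the model. It rests on a new rounding theorem for arbitrary monotone requirements, which assumes only that each holds with probability $1/2$ and puts no limit on their dependence. We also give horizon-free bounds on total cost, determine how much lookahead is needed, and prove corresponding lower bounds.

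## Introduction

Environmental monitoring runs for months or years. In each step, a robot or a packet leaves a base station, collects readings and returns. The user expects a good estimate whenever she looks. Because readings stay useful for some time, a planner that looks ahead can spend far less than one that treats each step separately.

Meliou *et al.* (2007) formalized this as the *nonmyopic spatiotemporal informative path planning* problem (NSTIP). They showed how to use an $\alpha$-approximate single-step planner as a black box, obtaining a plan within $O(\alpha\log\frac1\epsilon)$ of the optimal cost. Their guarantee concerns the violation summed over all $T$ steps, so it allows $\epsilon T$ steps to receive no information at all. Ruling this out raises the factor to $O(\alpha\log\frac T\epsilon)$. The same logarithm appears in later work on multiple submodular constraints (Krause *et al.* 2008; Anari *et al.* 2019). If readings expire after $H$ steps, it can be reduced to $\log H$. Either way, the guarantee deteriorates when information is long-lived, which is when nonmyopic planning matters most.

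In this paper we remove that loss. Our contributions are:

- A nonmyopic algorithm that guarantees both accuracy and cost at every timestep, with factor $O(\alpha\log\frac1\epsilon)$, whenever newer readings are at least as useful as older ones (Theorem 3).
- The rounding theorem behind it (Theorem 2). A random plan that uses $\lambda$ tours per step on average, and meets each requirement half of the time, can be turned into a plan that always uses $O(\lambda+1)$ tours and meets them all. Submodularity is not needed.
- Bounds on total cost. For any NSTIP instance, $T$ can be replaced by the peak-to-average cost ratio of the optimal plan (Theorem 1). For stationary queries of the kind above, this ratio disappears too (Theorem 5).
- Upper and lower bounds on the value of lookahead, and hardness results showing that the assumptions cannot be dropped (Theorems 4 and 6).

## The NSTIP Problem

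We are given $n$ locations $\mathcal V$, a base station and timesteps $1,\dots,T$. A *tour* is a closed walk through the base station, possibly empty. Its cost is measured by nonnegative distances, which may be asymmetric and may depend on the timestep. Running tour $P$ at step $s$ yields one reading $(v,s)$ for each location $v$ on it. We write $(P,s)$ for these readings. Several tours run in one step can be concatenated, and their costs add.

Readings form a multiset $A$, so repeated noisy measurements are allowed. Informativeness at step $t$ is a function $f_t(A)$ of the readings taken up to step $t$. It satisfies $f_t(\emptyset)=0$, is monotone, and is submodular: $f_t(A+a)-f_t(A)$ does not increase as $A$ grows. The *constraint* at step $t$ is $f_t(A)\ge k_t$. For $0<\epsilon\le1/2$, a plan is **$\epsilon$-accurate** if $f_t(A)\ge(1-\epsilon)k_t$ for every $t$. When $f_t$ and $k_t$ are integral and $\epsilon<1/\max_tk_t$, such a plan meets all constraints exactly.

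An instance is **$(B,C)$-feasible** if some plan with one tour per step meets all constraints, with each tour costing at most $B$ and total cost at most $C$. We may assume $B\le C\le TB$. It is **$B$-feasible** if it is $(B,TB)$-feasible. Both numbers can be guessed to within a factor of two.

The *black box* solves submodular orienteering. Given a timestep, a budget and a monotone submodular function on $\mathcal V$, it returns a tour within the budget whose value is at least $1/\alpha$ of the best possible. An algorithm is *efficient* if it runs in polynomial time, also in $\alpha$ and $1/\epsilon$, and succeeds with constant probability. Calls to $f_t$ and to the black box count as single operations. Our plans can be checked, so failure is handled by repetition.

Most of our results use one further property. An instance is **fresh** if distances do not change over time and

$$f_t(A+(v,s))\le f_t(A+(v,s'))\qquad\text{for all }A,\ v\text{ and }s\le s'\le t .$$

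The functions and thresholds may otherwise change arbitrarily from step to step. Two families are both submodular and fresh.

1. *Decaying coverage:* $f_t(A)=\sum_z\max_{(v,s)\in A,\,s\le t}\phi_t(z,v,s)$, with $\phi_t\ge0$ nondecreasing in $s$. This is the exact variance reduction, or information gain, for independent Markov sources $z$ when each location reveals some of them. It is also the variance reduction in a Gaussian process whose correlations decay in magnitude with the time lag, when each target is predicted from its best reading.
2. *Information gain with fading memory:* the mutual information between a spatial Gaussian process and the readings, when each reading carries independent noise whose variance grows with its age.

Variance reduction in a general Kalman filter need be neither submodular nor fresh.

## Nonmyopic Planning Algorithm

We first use the black box to build a random plan that is good at each step in expectation. We then repair it.

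### A Random Plan from the Black Box

A *job* $i$ is a tour together with a *release step* $s_i$ and a probability $x_i$. Let $R$ contain each job independently with its probability. We identify a set of jobs with the readings obtained by running them at their release steps. Define the relative deficit $g_t(A)=\max\{0,1-f_t(A)/k_t\}$, with $g_t=0$ if $k_t=0$. For the jobs created so far, let

$$u_t=\mathbb E\,g_t(R),\qquad m_{t,s}(P)=\mathbb E\big[g_t(R)-g_t(R+(P,s))\big],\qquad h_s(P)=\sum_tu_t^{\kappa-1}m_{t,s}(P),$$

where $\kappa=\lceil\ln T\rceil+1$. The reward $h_s$ is monotone and submodular in the locations of $P$. It gives most weight to the steps that are currently served worst.

**Algorithm 1** *RandomPlan*$(\theta)$

```
δ = 1/(2κT);  λ = ⌈8α ln(e/θ)⌉;  start with no jobs
repeat λ/δ times
  estimate h_1, ..., h_T from new samples of R
  for s = 1 ... T and l = 0 ... T do
    M(s,l) = black box tour at step s for h_s, budget min(B, lC/T)
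  by dynamic programming, choose l_1 + ... + l_T ≤ 2T
    to maximize the sum of h_s(M(s,l_s))
  for s = 1 ... T do
    add a job with tour M(s,l_s), release s and probability δ
```

**Lemma 1** *Let the instance be $(B,C)$-feasible and $0<\theta<1$. With high probability, in time polynomial also in $1/\theta$, Algorithm 1 returns jobs of cost at most $B$ such that:*

1. *the probabilities of the jobs released in any step sum to at most $\lambda$;*
2. *the expected cost of $R$ is at most $2\lambda C$;*
3. *$\mathbb E\,g_t(R)\le\theta$ for every $t$.*

### Repairing One Timestep

Over a long horizon, a sample of $R$ will violate some constraints. We repair it with *agents*, which inspect the jobs one at a time.

An agent holds a set $Y$ of jobs, a count $D$ of purchases, a fixed *base* $b>1$ and a *confidence* $q>0$. Initially $Y=\emptyset$ and $D=0$. Its *stress* is $\Psi=b^D/q$. For an agent in charge of one timestep, $q$ is the probability that $Y$, completed randomly on the jobs not yet inspected, meets that step's requirement.

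Let $q^1$ and $q^0$ be the new confidence if the agent does or does not take the next job. The job may or may not be *offered* to the agent, which follows this rule:

> If the job is offered, take it exactly when $q^1>q^0$. If it is not offered, take it exactly when $q^1>bq^0$, and count this as a purchase.

The new stress, with and without an offer, is

$$\Psi^+=\frac{b^D}{\max(q^0,q^1)},\qquad \Psi^-=\frac{b^D}{\max(q^0,q^1/b)},\tag{1}$$

where $D$ is the count before the decision.

**Lemma 2** *Let $x\in[0,1]$, and let $q^0,q^1$ be real numbers with $0<q\le(1-x)q^0+xq^1$. Then the new confidence is positive whether or not the job is offered. Moreover, for $y=\min(1,bx)$,*

$$(1-y)\Psi^-+y\Psi^+\le\Psi .$$

Thus an agent that receives offers at $b$ times the nominal rate makes few purchases, however many jobs there are. This already bounds the total cost, without assuming freshness.

**Theorem 1** *For a $(B,C)$-feasible instance, let $\Delta=TB/C$. An $\epsilon$-accurate plan of total cost $O(\alpha\log\frac\Delta\epsilon)\,C$ can be found efficiently.*

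Here $\Delta$ compares the longest tour of the reference plan with its average tour. It is never more than $T$, and it is constant when the workload is steady.

## Bounding the Cost of Every Timestep

The purchases in Theorem 1 may all fall in one step, and a robot cannot exceed its fuel limit today because it was idle last week. Freshness lets us postpone a tour, but only until the first step that needs it. We must therefore prevent overload in every interval of time. The Lovász local lemma does not give a horizon-free bound here, since each requirement may depend on the entire past.

We work in an abstract setting. There are $N$ jobs with release steps and probabilities, and the probabilities released in any step sum to at most $\lambda>0$. A *requirement* $\mathcal G_t$ is a family of job sets, closed under taking supersets, in which membership depends only on the jobs released by step $t$.

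### The Tree of Agents

The idea is to put agents in charge of other agents. A supervisor's requirement is that its two subordinates stay unstressed and that its own set stays small locally. A supervisor of a long interval can afford many purchases, so it needs only a slight increase in the rate of offers. These increases have a bounded product.

Pad the horizon with trivial requirements so that $T\ge2$ is a power of two. Place an agent on every dyadic interval $I\subseteq\{1,\dots,T\}$. An interval of length $2^j$ has *level* $j$, and its children are its two halves. Set

$$\rho_j=2-\frac1{j+1},\qquad b_j=\frac{\rho_{j+1}}{\rho_j}=1+\frac1{(j+2)(2j+1)} .$$

Agents at level $j$ use base $b_j$. The leaf $\{t\}$ is in charge of $\mathcal G_t$, as above. For an internal node $I$, let $\mathcal N_I$ be the jobs released in $I$ or in the $|I|$ steps before it. If its children are $J$ and $J'$, its confidence is defined as

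$$q_I=1-\frac{\Psi_J+\Psi_{J'}}{16}-\frac{|Y_I\cap\mathcal N_I|+2\sum_{i\in\mathcal N_I\text{ not yet inspected}}x_i}{16\lambda|I|}.\tag{2}$$

A node offers a job to its children exactly when it takes the job. So $q_I^1$ is computed from the children's values $\Psi^+$, and $q_I^0$ from their values $\Psi^-$. Each job needs only one pass up the tree and one pass down.

**Algorithm 2** *TreeRound*

```
for i = 1 ... N do
  from the leaves to the root, compute q^0, q^1, Ψ^-, Ψ^+ at each node
  offer job i to the root
  from the root to the leaves, let each node apply the rule,
    and offer i to its children if it took i
give job i the deadline min{t ≥ s_i : leaf t took i}; drop it if none
in each step, run up to ⌈64λ+416⌉ released jobs, earliest deadline first
```

**Theorem 2** *Suppose $\Pr[R\in\mathcal G_t]\ge1/2$ for every $t$. Then some of the jobs can be scheduled, none before its release and at most $\lceil64\lambda+416\rceil$ in any step, so that for every $t$ the jobs run by step $t$ form a member of $\mathcal G_t$. Given membership oracles, Algorithm 2 finds such a schedule in polynomial time with high probability.*

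By compactness, the existence statement also holds for an infinite horizon with finitely many jobs per step.

Postponement is essential. Release $2m$ jobs at step 1, each with probability $1/m$, and let each of $\binom{2m}{m}$ requirements ask for one job from a different $m$-subset. Then $\lambda=2$, but running jobs only at their release takes $m+1=\Omega(\log T)$ of them.

Combining the two algorithms gives our main result.

**Theorem 3** *For a fresh, $B$-feasible instance, one can efficiently find an $\epsilon$-accurate plan that runs $O(\alpha\log\frac1\epsilon)$ tours, each of cost at most $B$, in every step.*

The plan can be executed by a fleet of that many robots, each with the original fuel limit. Submodularity is used only to find the random plan. For other monotone fresh requirements, such as a bound on RMS error in the fading-memory model, Theorem 2 applies to any independently randomized plan that meets each bound half of the time.

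### Continuous Queries

Now let the horizon be infinite. The model has *memory* $H$ if $f_t$ ignores readings taken at or before step $t-H$. A planner has *lookahead* $L\ge1$ if at step $s$ it knows $(f_t,k_t)$ only for $t\le s+L$.

**Theorem 4** *For a fresh, $B$-feasible instance with memory $H$, a planner with lookahead $L$ can remain $\epsilon$-accurate forever while spending $O\big((1+H/L)\,\alpha\log\frac1\epsilon\big)B$ in every step. Its expected time per step is polynomial, with $H+L$ in place of $T$.*

A query is *stationary* if $k_t$ is constant and $f_t$ is one fixed function of the locations and ages of the readings. For such queries we can compete with the average cost of any plan, however uneven its workload.

**Theorem 5** *Consider a fresh stationary query with memory $H$. Suppose some plan with one tour per step meets all constraints from some step on, at long-run average cost below $c$. Then one can efficiently find, with $H$ in place of $T$, an $\epsilon$-accurate periodic plan of average cost $O(\alpha\log\frac1\epsilon)\,c$.*

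## Lower Bounds

The following limits hold on star networks, where the greedy algorithm is a black box with $\alpha=e/(e-1)$.

**Theorem 6** *Fix $0<\epsilon\le1/2$ and $\gamma>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient algorithm finds $\epsilon$-accurate plans with:*

*(a) cost at most $(1-\gamma)\ln(1/\epsilon)\,B$ on $B$-feasible instances with $T=1$;*

*(b) cost at most $(1-\gamma)\ln(T)\,B$ in every step, on $B$-feasible instances that need not be fresh;*

*(c) total cost at most $(1-\gamma)\ln(\Delta)\,C$ on fresh $(B,C)$-feasible instances.*

*Parts (b) and (c) hold for arbitrarily large $T$ and $\Delta$. In addition, unconditionally:*

*(d) a planner with lookahead $L$ cannot guarantee $\epsilon$-accuracy on fresh, $B$-feasible instances with memory $H$ while spending less than $\frac{H}{2(L+1)}B$ in every step.*

So Theorem 3 has the optimal dependence on $\epsilon$, and it fails without freshness. The term $\log\Delta$ in Theorem 1 is needed for nonstationary queries. For fixed $\alpha$ and $\epsilon$, limited lookahead costs a factor $\Theta(1+H/L)$.

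## Related Work

The problem, the use of a single-step black box and the truncation of $f_t$ at $k_t$ are due to Meliou *et al.* (2007). The table in Algorithm 1 follows theirs. Chekuri & Pál (2005) provide a quasi-polynomial black box with logarithmic $\alpha$. Polynomial-time black boxes have recently improved to a subpolynomial factor (Rohwedder 2026), and a logarithmic factor is reported in arXiv:2612.31745. These results reduce $\alpha$ and can be used directly in ours. Jakkala *et al.* (2026) plan a single path under uncertainty constraints.

For $T$ submodular constraints, Krause *et al.* (2008) exceed a cardinality budget by a logarithmic factor. Anari *et al.* (2019) use $O(\log(T/\epsilon))$ independent sets of a matroid. With a partition matroid over timesteps, this is the closest earlier bound to Theorem 3. Chekuri *et al.* (2022) obtain a bicriteria bound logarithmic in the number of constraints that one element affects, which in our setting is $H$.

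The logarithm was known to be avoidable for constantly many objectives (Chekuri, Vondrák, & Zenklusen 2010), and when the objectives are far fewer than a cardinality budget (Udwani 2018). Theorem 1 is a submodular counterpart of the bound of Srinivasan (1999) for linear covering programs. Algorithm 1 adapts the continuous greedy method (Calinescu *et al.* 2011), using a standard norm potential.

Lemma 2, applied to all jobs in turn, gives $\mathbb E\,b^D\le1/\Pr[R\in\mathcal G]$. One-sided inequalities of this kind, proved coordinate by coordinate, go back to Talagrand (1995). Etesami, Mahloujifar, & Mahmoody (2020) make concentration algorithmic by altering influential coordinates online. Formula (2) is a pessimistic estimator in the sense of Raghavan (1988). We claim no novelty for these ingredients. To our knowledge, their nesting over a tree and the resulting Theorem 2 are new. Rounding by the local lemma (Erdős & Lovász 1975; Srinivasan 2006) loses a factor that grows with the dependence between constraints.

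Tours over time also arise in inventory routing (Bosman & Olver 2020) and in replenishment with fixed turnover times (Bosman *et al.* 2017). There each site has its own deadlines, and a visit to one site cannot replace a visit to another.

## Conclusions

When newer readings are at least as useful as older ones, accuracy and cost can be guaranteed at every step with the factor that repeated use of the black box gives for a single step, up to a constant. The tool that makes this possible applies to any monotone requirement.

Our results are theoretical, and we have not optimized the constants or the running times. Two questions remain. One is whether $(1+o(1))\lambda$ jobs per step suffice in Theorem 2 for large $\lambda$. The other is what can replace freshness for general Kalman filters.

## Proofs

**Proof:** [of Lemma 1] Each round adds probability $\delta$ to each step and at most $2\delta C$ to the expected cost. This gives the first two claims.

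For the third, let $\Phi=\sum_tu_t^\kappa$ and $u=\max_tu_t$. No $u_t$ ever increases, so consider a round that starts with $u>\theta$. Let $P_1^*,\dots,P_T^*$ witness feasibility. Truncation preserves monotonicity and submodularity, and adding all of these tours makes $g_t$ zero. Hence

$$\sum_sm_{t,s}(P_s^*)\ge u_t\qquad\text{for every }t.$$

The numbers $l_s=\lceil T\cdot\mathrm{cost}(P_s^*)/C\rceil$ are each at most $T$ and sum to at most $2T$. With exact expectations, the chosen tours $P_s$ would therefore satisfy

$$\sum_sh_s(P_s)\ge\Phi/\alpha.\tag{3}$$

This argument holds for any distribution of $R$, so (3) holds exactly for the empirical distribution that the algorithm uses. Put $\zeta=\theta/(12\alpha\kappa T^2)$. By Hoeffding's inequality and a union bound over the $2^n$ sets of locations, polynomially many samples estimate every $u_t$ and $m_{t,s}(P)$ within $\zeta$, with high probability in all rounds. The true values lie in $[0,u]$. Each side of (3) is a sum of at most $T^2$ monomials of degree $\kappa$ in these values, with coefficients at most 1. Each side thus has error at most

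$$T^2\kappa\zeta(u+\zeta)^{\kappa-1}\le eT^2\kappa\zeta u^{\kappa-1}\le\Phi/(4\alpha).$$

So the true values satisfy $\sum_sh_s(P_s)\ge\Phi/(2\alpha)$.

Any given new job is the only new job in $R$ with probability $\delta(1-\delta)^{T-1}\ge\delta/2$. Hence $u_t$ falls by at least $e_t=\frac\delta2\sum_sm_{t,s}(P_s)$. Since $m_{t,s}\le u_t$, we have $e_t\le u_t/(4\kappa)$. Using $(1-z)^\kappa\le1-\kappa z/2$ for $0\le\kappa z\le1$, the new potential is at most

$$\Phi-\frac\kappa2\sum_tu_t^{\kappa-1}e_t=\Phi-\frac{\kappa\delta}4\sum_sh_s(P_s)\le\Big(1-\frac{\kappa\delta}{8\alpha}\Big)\Phi .$$

Initially $\Phi\le T$. If all $\lambda/\delta$ rounds start with $u>\theta$, then at the end $u\le\Phi^{1/\kappa}\le T^{1/\kappa}e^{-\lambda/(8\alpha)}\le\theta$. ■

**Proof:** [of Lemma 2] Let $v=\max(q^0,q^1)$ and $w=\max(q^0,q^1/b)$. Since $v\ge q>0$, we have $0<w\le v\le bw$. The new confidence is $v$ after an offer, and $w$ or $bw$ otherwise. It is therefore positive.

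If $y=1$, the inequality follows from $v\ge q$. Otherwise $y=bx$. Let $a=v/w\in[1,b]$, so that $y/a\ge x$. Since $q\le(1-x)w+xv$, formula (1) gives

$$\frac{(1-y)\Psi^-+y\Psi^+}{\Psi}=q\Big(\frac{1-y}w+\frac yv\Big)\le\big(1+x(a-1)\big)\Big(1-\frac ya(a-1)\Big)\le1-x^2(a-1)^2\le1 .\ ■$$

The next two proofs need the confidence of an agent in charge of a requirement $\mathcal G$. We obtain it by sampling.

**Lemma 3** *Let $\xi>0$. In time polynomial in $N$ and $1/\xi$, with high probability, an agent can maintain a confidence $q\le1$ such that:*

1. *initially $q\ge\Pr[R\in\mathcal G]-\xi$;*
2. *$q\le(1-x_i)q^0+x_iq^1$ at each job $i$;*
3. *after the last job, $q>0$ implies $Y\in\mathcal G$.*

**Proof:** Let $\pi_i(Y)=\Pr[Y\cup(R\cap\{i+1,\dots,N\})\in\mathcal G]$ and $\zeta=\xi/(3N)$. Estimate $\pi_0(\emptyset)$ at the start. At job $i$, before seeing the offer, estimate $\pi_i(Y)$ and $\pi_i(Y\cup\{i\})$. Use empirical frequencies $\hat\pi$, each within $\zeta$ with high probability. After job $i$, set $q=\hat\pi_i(Y)-2\zeta(N-i)$, keeping the estimate for the choice that was made.

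The first claim holds because $\zeta+2\zeta N\le\xi$. For the second, $\pi_{i-1}(Y)=(1-x_i)\pi_i(Y)+x_i\pi_i(Y\cup\{i\})$, so

$$(1-x_i)q^0+x_iq^1\ge\pi_{i-1}(Y)-\zeta-2\zeta(N-i)\ge\hat\pi_{i-1}(Y)-2\zeta(N-i+1)=q .$$

For the third, $\hat\pi_N(Y)$ is exactly the indicator of $Y\in\mathcal G$. ■

Below we analyze the process in which any inaccurate estimate is replaced by the true value. With polynomially many samples, it agrees with the actual process for all agents with high probability.

**Proof:** [of Theorem 1] Apply Lemma 1 with $\theta=\epsilon/(4\Delta)$, and let $\mathcal G_t=\{Y:g_t(Y)\le\epsilon\}$. By Markov's inequality, $\Pr[R\in\mathcal G_t]\ge1-1/(4\Delta)$. Give each step an agent with base 2, using Lemma 3 with $\xi=1/(4\Delta)$. Its initial stress is at most $(1-\frac1{2\Delta})^{-1}\le1+1/\Delta$.

Independently for each job $i$, offer it to all agents with probability $\min(1,2x_i)$. Run every offered or purchased job at its release step. By Lemmas 2 and 3, agent $t$ ends with a member of $\mathcal G_t$, so the plan is $\epsilon$-accurate. By Lemma 2 its stress is a supermartingale. Hence

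$$\mathbb E\,D_t\le\mathbb E\,2^{D_t}-1\le\mathbb E\,\Psi_t-1\le1/\Delta .$$

The expected total cost is at most $4\lambda C+TB/\Delta=(4\lambda+1)C$. Markov's inequality completes the proof. ■

**Proof:** [of Theorem 2] Use Lemma 3 at the leaves with $\xi=1/6$. For the existence statement, use exact probabilities as the estimates.

*Initial confidences.* Every leaf starts with $q\ge1/3$, and so with $\Psi\le3$. Suppose the same holds for both children of $I$. The probabilities in $\mathcal N_I$ sum to at most $2\lambda|I|$, so (2) gives $q_I\ge1-\frac6{16}-\frac14\ge\frac13$. By induction, all confidences start positive.

*Confidences stay positive.* Suppose they are all positive before job $i$. Let $y_j=\min(1,\rho_jx_i)$. Then $y_0=x_i$, $y_{j+1}=\min(1,b_jy_j)$ and $y_j\le2x_i$. We claim that every node $I$ at level $j$ satisfies

$$q_I\le(1-y_j)q_I^0+y_jq_I^1.\tag{4}$$

For leaves this is Lemma 3. Let $j\ge1$ and assume (4) at level $j-1$. By Lemma 2, each child $J$ of $I$ has finite positive values $\Psi_J^\pm$ with

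$$(1-y_j)\Psi_J^-+y_j\Psi_J^+\le\Psi_J .$$

Imagine that $I$ takes the job with probability $y_j$. Then the first fraction in (2) does not increase in expectation. The numerator of the second is unchanged if $i\notin\mathcal N_I$, and otherwise changes by $y_j-2x_i\le0$ in expectation. This proves (4). By Lemma 2, every node has positive confidence after its decision, whatever its parent does.

*Consequences.* All confidences are at most 1. At the end, both fractions in (2) are below 1. So every internal node satisfies

$$|Y_I\cap\mathcal N_I|<16\lambda|I|.\tag{5}$$

Every node $J$ at level $l$, other than the root, satisfies $b_l^{D_J}\le\Psi_J<16$. Since $(1+1/r)^r\ge2$ for $r\ge1$, this gives $D_J<4(l+2)(2l+1)$. The proper descendants of a node at level $j$ therefore make at most

$$\sum_{l<j}2^{j-l}\cdot4(l+2)(2l+1)\le104\cdot2^j\tag{6}$$

purchases in total. Finally, by Lemma 3, leaf $t$ holds a member of $\mathcal G_t$.

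*The deadlines can be met.* Write $d_i$ for the deadline of job $i$. Fix an interval $[s,t]$ of $m$ steps, and count the jobs with $s\le s_i\le d_i\le t$. Let $j\ge1$ be least with $2^j\ge m$. Then $2^j\le2m$, and $[s,t]$ meets at most two intervals of level $j$.

Take a counted job $i$, and let $I$ be the one of these intervals that contains $d_i$. Since $0\le d_i-s_i<2^j$, we have $i\in\mathcal N_I$. Leaf $d_i$ took the job. So either $I$ took it, or some node on the path from $I$ to this leaf took it although its parent did not. That node purchased it. By (5) and (6), the number of counted jobs is at most

$$2\,(16\lambda+104)\,2^j\le(64\lambda+416)\,m .$$

This is Hall's condition for unit jobs with interval windows and capacity $\lceil64\lambda+416\rceil$ per step. A schedule meeting all deadlines exists, and earliest deadline first finds one.

Every job held by leaf $t$ and released by step $t$ has deadline at most $t$. These jobs form a member of $\mathcal G_t$, and all of them have been run by step $t$. As $\mathcal G_t$ is closed under supersets, the theorem follows. ■

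**Proof:** [of Theorem 3] Apply Lemma 1 with $C=TB$ and $\theta=\epsilon/2$. By Markov's inequality, each requirement $\mathcal G_t=\{Y:g_t(Y)\le\epsilon\}$ holds with probability at least $1/2$. Theorem 2 gives a schedule with $O(\lambda)=O(\alpha\log\frac1\epsilon)$ jobs per step, each of cost at most $B$.

The jobs run by step $t$ would give $f_t\ge(1-\epsilon)k_t$ if run at their release steps. Each is actually run between its release and $t$. Move their readings to the actual steps one at a time. By freshness, $f_t$ does not decrease. ■

**Proof:** [of Theorem 4] Let $\ell=\lceil L/2\rceil$, and split time into blocks $(a,a+\ell]$ with $a$ a multiple of $\ell$. The constraints of such a block are known at step $\max(1,a-\ell+1)$. Keep only these constraints, and only the positive steps in $(a-H,a+\ell]$. Because the memory is $H$, this instance is $B$-feasible. Repeating the algorithm of Theorem 3 until it succeeds gives a plan with at most $K=O(\alpha\log\frac1\epsilon)$ tours per step.

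At most $HK$ of its tours belong to steps that have already passed. Spread these evenly over $(a-\ell,a]$, and run the others as planned. By freshness, the block remains $\epsilon$-accurate. Each step works for at most two blocks, and runs at most $2K+\lceil HK/\ell\rceil$ tours. ■

**Proof:** [of Theorem 5] The reference plan has arbitrarily late windows of $2H$ steps with cost at most $C=2Hc$. So the instance with horizon $2H$, and constraints only in its last $H$ steps, is $(C,C)$-feasible. Apply Lemma 1 with $\theta=\epsilon/8$ and sample $R$.

Call one of the last $H$ steps *good* if $g_t(R)\le\epsilon$. Each is good with probability at least $7/8$. By two uses of Markov's inequality, with probability at least $1/2$ there are good steps $\tau_1<\dots<\tau_p$ with $p\ge H/2$, and $R$ costs at most $8\lambda C$.

Set $\tau_0=0$. Define a plan of period $p$ whose $l$-th step runs all jobs of $R$ released in $(\tau_{l-1},\tau_l]$. Consider a job released at a step $s$ in this range. At step $m\ge l$ of the period, its readings have age $m-l\le\tau_m-s$. So every reading available at $\tau_m$ in the sample is available at step $m$, and is no older. By stationarity and freshness, the plan is $\epsilon$-accurate. Its average cost is at most $8\lambda C/p\le32\lambda c$. ■

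**Proof:** [of Theorem 6] For every $\gamma'>0$, set cover on $m$ elements is NP-hard to approximate within $(1-\gamma')\ln m$ (Dinur & Steurer 2014). Represent each set by a leaf of a star, at distance $1/2$ from the base station. Visiting $r$ leaves then costs $r$. Let $\tau$ be the optimal cover size, for which we try every value.

(a) Let $B=\tau$, let $f_1$ count the elements covered, and let $k_1$ be the number of elements. Run the supposed algorithm repeatedly on the elements still uncovered. After at most $\ln m/\ln(1/\epsilon)+1$ rounds none remain. The cover has size at most $\big((1-\gamma)\ln m+O(1)\big)\tau$, contradicting the hardness of set cover.

(b) Let $T=m$, $B=\tau$ and $k_t=1$. Let $f_t$ be 1 if a set containing element $t$ was visited at step 1, and 0 otherwise. The first step of any $\epsilon$-accurate plan visits a cover.

(c) Use the same instance, but let a visit at any step up to $t$ count for $f_t$. This instance is fresh and $(\tau,\tau)$-feasible, with $\Delta=m$. The leaves visited by any $\epsilon$-accurate plan form a cover.

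(d) Let $B=1$, and let $S$ be a uniformly random set of $H$ leaves. The only nontrivial constraint is at step $H$, where $f_H$ counts the distinct leaves of $S$ visited and $k_H=H$. This instance is fresh and $B$-feasible. Before step $H-L$, the planner knows nothing about $S$ and visits at most $H^2$ leaves. These miss $S$ with probability tending to 1 as $n\to\infty$. In the at most $L+1$ remaining steps it visits fewer than $H/2\le(1-\epsilon)k_H$ leaves, so it is not $\epsilon$-accurate. ■
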